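\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nil}{\mathcal{N}}
\newcommand{\bl}{\mathbf{l}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Exact Instanton Sums for the Largest Eigenvalue\\[4pt] of Critical Random Matrices}

\vspace{12pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Atkin and Zohren identified the right tail of the largest eigenvalue of an $N\times N$ Hermitian matrix model as an instanton effect, and obtained the leading term of a formal trans-series. We prove that the complete trans-series is exact. Take any confining polynomial potential and any fixed $z$ to the right of the limiting spectrum. For all sufficiently large $N$, the probability that $\lambda_{\max}<z$ equals a convergent sum over instanton sectors, each of which is the Borel sum of a series in a fractional power of $1/N$. No regularity is assumed: multi-critical edges, interior zeros of the density, newly born cuts and any number of cuts are allowed. We prove the same for the logarithmic derivative of the probability at every fixed real $z$, which includes the left tail and the edge itself. For the multi-critical family studied by Atkin and Zohren, the right tail consists only of eigenvalues tunnelling to $z$, and we find the leading coefficient of every sector. For the pure quartic potential we show that further sectors are needed.
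\end{abstract}

\tableofcontents

\section{Introduction}

Typically, the chance that a large random matrix has an eigenvalue well outside its limiting spectrum is smaller than every power of $1/N$. It therefore tests what lies beyond the large $N$ expansion. Let $V$ be a real polynomial of positive even degree with positive leading coefficient. This is our only standing assumption. For $N\times N$ Hermitian matrices with weight $e^{-N\operatorname{Tr}V}$, the distribution function of the largest eigenvalue is
\begin{equation}\label{PN}
\PP_N(z)=\frac{Z_N(z)}{Z_N(\infty)},\qquad
Z_N(z)=\int_{(-\infty,z]^N}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i e^{-NV(\lambda_i)}d\lambda_i .
\end{equation}
Let $J$ be $\R$ or $(-\infty,z]$. In the second case we call $z$ the wall. Let $d\mu=\rho\,dx$ be the equilibrium measure of $V$ on $J$, let $E$ be its support, and put $a=\max E$. The spectral curve is
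\[
y(x)=V'(x)-2\int\frac{d\mu(s)}{x-s},\qquad x\in\C\setminus E .
\]

Extending the orthogonal polynomial method of Nadal and Majumdar \cite{NM}, Atkin and Zohren \cite{AZ} described the right tail by a formal trans-series. For $J=\R$, $E=[b,a]$ and $z>a$, their term for one eigenvalue tunnelling to $z$ is
\begin{equation}\label{AZ}
\log\PP_N(z)\approx-\frac{a-b}{8\pi N\,y(z)(z-a)(z-b)}\,e^{-NA(z)},\qquad A(z)=\int_a^z y(x)\,dx .
\end{equation}
Their main examples are the multi-critical potentials $V_k$, for which $\rho\propto x^{1/2}(1-x)^{2k+1/2}$ on $[0,1]$.

Several asymptotic results are known. Eichelsbacher, Kriecherbauer and Sch\"uler \cite{EKS} proved the leading term under a convexity assumption, with estimates that also cover moderate deviations. Expansions to all orders for off-critical models were established by Borot and Guionnet \cite{BG}. The asymptotics of orthogonal polynomials for critical potentials go back to \cite{DKMVZ}. For critical edges, see \cite{CIK,DLXYZ} on the limiting laws and \cite{DDL} on Hankel determinants. The tails of the limiting Tracy--Widom laws are expanded to all orders in \cite{BN,TWall}. An asymptotic expansion of the first instanton sector, however long, has an error much larger than every exponentially smaller sector, so it cannot detect them.

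Those sectors have been studied in the physics literature, beginning with \cite{Marino}. Formal trans-series for partition functions, including tunnelling of anti-eigenvalues, are constructed in \cite{MSS,KRSST}, and their resummation is tested numerically in \cite{CSV,KRSST}. Fredholm expansions are interpreted as instanton sums in \cite{NS,EMM}. Borel summability for the six Painlev\'e equations is treated in \cite{Pain}.

We ask whether the trans-series which begins with \eqref{AZ} can be summed, and whether its sum is $\PP_N(z)$, even for critical potentials. To state the answer, call a series $\Phi=\sum_{j\ge0}c_jN^{-j/q}$ \emph{Borel summable in the direction $\theta$} if
\[
\mathcal B\Phi(t)=\sum_{j\geq 0}\frac{c_j\,t^{j/q}}{\Gamma(1+j/q)}
\]
converges near $0$ and continues analytically, with at most exponential growth, to a sector around $\arg t=\theta$. Its sum is $\mathcal S_\theta\Phi(N)=N\int_0^{e^{i\theta}\infty}e^{-Nt}\mathcal B\Phi(t)\,dt$.

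In Section \ref{sec2} we read off the following data from the spectral curve:
\begin{itemize}
\item a finite set $\I$ of \emph{instanton points}, each of which is $z$ or a zero of $y$ outside $E$;
\item their \emph{actions} $A_p$, which are integrals of $\pm y$ from an endpoint of $E$ to $p$, with $\Re A_p\ge0$;
\item filling fractions $\boldsymbol\Omega\in\R^d$, where $d=0$ if $E$ is one interval and $\rho>0$ in its interior;
\item an integer $q\geq1$, and a set of \emph{regular directions} containing all but finitely many $\theta\in(-\pi/2,\pi/2)$.
\end{itemize}
We say that a sequence $F_N$ has an \emph{exact trans-series} if the following holds for every regular $\theta$. There are series $\Phi_\bl=\sum_j c_{\bl,j}(\alpha)N^{-j/q}$, indexed by $\bl\in\mathbb Z_{\ge0}^{\I}$, with coefficients continuous in $\alpha\in(\R/\mathbb Z)^d$, which are Borel summable in the direction $\theta$ for each $\alpha$. There are also constants $C,N_1$ such that, for every integer $N\ge N_1$, all the Laplace integrals converge and
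\begin{equation}\label{TS}
F_N=\sum_{\bl}e^{-N\sum_p l_pA_p}\;\mathcal S_\theta\Phi_\bl(N)\Big|_{\alpha=N\boldsymbol\Omega},
\qquad |\mathcal S_\theta\Phi_\bl(N)|\le C\,2^{-|\bl|}.
\end{equation}

\begin{theorem}\label{thm1}
Take $J=\R$ and fix $z>a$. Then $\PP_N(z)$ and $\log\PP_N(z)$ have exact trans-series. For $\PP_N(z)$ we have $\Phi_{\mathbf 0}=1$. If moreover $E=[b,a]$ and $y(z)\ne0$, the sector of $\PP_N(z)$ with $l_z=\ell$ and all other $l_p=0$ has action $\ell A(z)$ and series
\begin{equation}\label{lead}
\Phi_\ell=\frac{(-1)^\ell}{(2\pi)^\ell}\prod_{j=0}^{\ell-1}(j!)^2
\left(\frac{a-b}{4N\,y(z)(z-a)(z-b)}\right)^{\ell^2}\big(1+O(N^{-1/q})\big).
\end{equation}
\end{theorem}

The case $\ell=1$ is the term \eqref{AZ}. For the next result, let $h_n$ be the squared norm of the monic orthogonal polynomial of degree $n$ for $e^{-NV}$ on $(-\infty,z]$. Put $r_N(z)=h_N/h_{N-1}$, the quantity for which the trans-series ansatz of \cite{AZ} is made.

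\begin{theorem}\label{thm2}
Fix any $z\in\R$ and take $J=(-\infty,z]$. Then $N^{-2}\partial_z\log\PP_N(z)$ and $r_N(z)$ have exact trans-series.
\end{theorem}

\begin{corollary}\label{cor}
Let $V=V_k$ with $k\ge0$, and fix $z>1$. For all sufficiently large $N$,
\[
\PP_N(z)=1+\sum_{\ell\ge1}e^{-\ell NA(z)}\,\mathcal S_0\Phi_\ell(N),
\]
where the $\Phi_\ell$ are series in $N^{-1/(4k+3)}$ satisfying \eqref{lead}. At the critical edge $z=1$, for all sufficiently large $N$, the quantity $N^{-2}\partial_z\log\PP_N(z)$ equals the Borel sum $\mathcal S_0$ of a single series in $N^{-1/(4k+3)}$.
\end{corollary}

The threshold $N_1$ depends on $V$, $z$ and $\theta$, and we claim no uniformity in $z$. In the left tail we sum the logarithmic derivative of $\PP_N$, and not $\PP_N$ itself.

The paper is organised as follows. In Section \ref{sec2} we write the Riemann--Hilbert problem of the orthogonal polynomials on steepest descent contours, discarding nothing. In Section \ref{sec3} we treat the instanton weights as free parameters and solve the problem for complex $N$ in a sector of opening greater than $\pi$. Section \ref{sec4} proves the results above and discusses the quartic potential, and Section \ref{sec5} concludes. The local models at critical points are constructed in Appendix \ref{app}.

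\section{Orthogonal Polynomials and Eigenvalue Tunnelling}\label{sec2}

\subsection{The Spectral Curve with and without a Hard Wall}

We use the following standard facts; see \cite{DKM}, and \cite{BG} for hard edges. The set $E$ is a finite union of compact intervals, and $y_\pm=\pm2\pi i\rho$ on $E$. The function $y^2$ is a polynomial, apart from a possible simple pole at the wall. Put
\[
g(x)=\int\log(x-s)\,d\mu(s),\qquad \phi=V-2g-c_V,\qquad u=\Re\phi,\qquad \Omega(x)=\mu([x,\infty)).
\]
The constant $c_V$ can be chosen so that $u=0$ on $E$ and $u\ge0$ on $J$. The function $u$ is continuous and superharmonic in $\C$, and $\phi_\pm=u\mp2\pi i\Omega$ on $\R$.

We call the endpoints of $E$ and the interior zeros of $\rho$ \emph{turning points}. Integrating $\phi'=y$ from a turning point $p$ gives
\begin{equation}\label{normal}
\phi(x)\pm2\pi i\Omega(p)=\varphi(f(x)),\qquad \pm\Im x>0 ,
\end{equation}
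near $p$. Here $f$ is conformal, real on $\R$ and zero at $p$, and for an odd integer $q_p\ge1$
\begin{equation}\label{phimodel}
\varphi(\zeta)=\begin{cases}
-\sin(\pi\nu)\,\zeta^{\nu},\quad \nu=q_p/2,&\text{at an endpoint},\\
\pm i\zeta^{\nu}\ \text{ for }\pm\Im\zeta>0,\quad \nu=q_p,&\text{at an interior zero}.
\end{cases}
\end{equation}
We have $f'(p)<0$ at left endpoints and $f'(p)>0$ otherwise. At an endpoint other than the wall, $u\ge0$ forces $q_p\equiv3\pmod 4$. The vector $\boldsymbol\Omega$ lists the distinct values in $(0,1)$ taken by $\Omega$ at turning points.

\subsection{The Riemann--Hilbert Problem}

Write $e_{12},e_{21}$ for the off-diagonal matrix units, $\sigma=e_{12}-e_{21}$, $\sigma_3=\operatorname{diag}(1,-1)$ and $e_1=(1,0)^T$. The matrix $Y$ of orthogonal polynomials and their Cauchy transforms \cite{FIK} is holomorphic off $J$, is at most logarithmic at the wall, and satisfies
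\[
Y_+=Y_-(I+e^{-NV}e_{12})\ \text{ on }J,\qquad Y=(I+O(1/x))\,x^{N\sigma_3}.
\]
We begin with the usual transformations of \cite{DKMVZ}. Put
\[
T=e^{Nc_V\sigma_3/2}\,Y\,e^{-N(g+c_V/2)\sigma_3}.
\]
Around each interval of $E$ between consecutive turning points, open a lens whose lips lie in $\{u<0\}$. Let $S=T(I\mp e^{N\phi}e_{21})$ in the upper and lower halves of the lenses, and $S=T$ elsewhere. With contours oriented from left to right, $S$ has the jumps
\[
\sigma\ \text{ on }E,\qquad I+e^{N\phi}e_{21}\ \text{ on the lips},\qquad e^{-2\pi iN\Omega\sigma_3}+e^{-Nu}e_{12}\ \text{ on }J\setminus E .
\]

Let $\alpha\in(\R/\mathbb Z)^d$. If $p$ is a turning point or lies in $\R\setminus E$, let $\alpha_p$ be the component of $\alpha$ belonging to $\Omega(p)$, with $\alpha_p=0$ when $\Omega(p)\in\{0,1\}$. There is a unique matrix $M$ with jump $\sigma$ on $E$ and jump $e^{-2\pi i\alpha_p\sigma_3}$ at points $p$ of the gaps, which tends to $I$ at infinity and has at most inverse fourth root singularities at the endpoints. It has determinant $1$ and is continuous in $\alpha$, uniformly away from the endpoints \cite[Theorem 3.8 and Section 4]{KM}. We put
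\[
M_p=Me^{\pm\pi i\alpha_p\sigma_3},\qquad \pm\Im x>0 .
\]
Near $p$, this matrix has the jump $\sigma$ on $E$ and no other jump. Its sign ambiguity cancels in every formula below.

A \emph{positive domain} is a component of $\{u>0\}$ which meets $J$. A \emph{negative domain} is a component of $\{u<0\}$ which contains a lip. A positive domain is symmetric about $\R$. By the minimum principle for $u$ it meets $\R$ in a single interval. A negative domain avoids $J$. The following functions are therefore holomorphic in a domain $D$:
\begin{align*}
\psi&=\phi\pm2\pi i\Omega(p),&\Nil&=M_p\,e_{12}M_p^{-1}&&\text{($D$ positive, $p\in D\cap\R$, $\pm\Im x>0$)},\\
\psi&=-\phi,&\Nil&=Me_{21}M^{-1}&&\text{($D$ negative)}.
\end{align*}
On $\partial D$ the real part $\Re\psi=|u|$ vanishes, and $|\psi|\to\infty$ at infinity. Hence $\psi$ is a proper map of $D$ to the right half plane, that is, a finite branched covering.

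For $\alpha=N\boldsymbol\Omega$, the matrix $X=SM^{-1}$ tends to $I$ at infinity. Its only jumps are
\begin{equation}\label{Xjump}
X_+=X_-(I+e^{-N\psi}\Nil)\quad\text{on }\Gamma_D ,
\end{equation}
where $\Gamma_D$ is $D\cap J$ or the union of the lips in $D$. At the ends of these contours $XM$ is at most logarithmic.

Since $\Nil^2=0$, all jumps within one domain commute, and contours can be counted with multiplicities. If $\iota$ is a piecewise constant function on $D$, the replacement
\begin{equation}\label{move}
X\longmapsto X(I-\iota\,e^{-N\psi}\Nil)
\end{equation}
subtracts $\iota_+-\iota_-$ from the multiplicities. We call it a \emph{move} if $e^{-N\psi}$ decays exponentially on the support of $\iota$, and this support meets $\partial D$ only at ends of the contours. A move preserves the expansion of $X$ at infinity. It preserves the logarithmic bound, because $M^{-1}\Nil M$ is bounded. In positive domains it also preserves $XMe_1$, because there $\Nil Me_1=0$.

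\subsection{Instanton Points and Steepest Descent Rays}

The set $\I$ consists of the critical points of $\psi$ in all domains, the zeros of $u$ in $J\setminus E$, and the point $z$ if $z\notin E$. The functions $\psi$ and $\Nil$ are holomorphic in a full neighbourhood of each $p\in\I$. At a zero of $u$ we use those of the adjacent positive domains, which agree. Put $A_p=\psi(p)$, and let $q_p$ be the order of the zero of $\psi-A_p$ at $p$. Let $q$ be the least common multiple of the $q_p$ over all turning and instanton points.

The \emph{marked points} of $D$ are its instanton points and the ends of $\Gamma_D$ on $\partial D$. At such an end the contour lies in a sector of $D$ which $\psi$ maps conformally onto a half disc. Limits and lifts at that end are taken in this sector. A \emph{ray} $L$ from a marked point $p$ is a lift to $D$, starting at $p$, of the half line
\[
\psi_L+e^{i\theta}\R_+,\qquad \psi_L=\psi(p).
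\]
The direction $\theta\in(-\pi/2,\pi/2)$ is \emph{regular} if none of these open half lines contains a critical value of the corresponding $\psi$. This excludes finitely many $\theta$. The following lemma is a form of the classical decomposition into steepest descent paths; compare \cite{FR}.

\begin{lemma}\label{rays}
Let $\theta$ be regular and $N>0$. Let $\gamma$ be a lip, or an interval $D\cap J$, or, if $J=\R$ and $z>a$, an interval $D\cap(z,\infty)$. Moves turn $\gamma$ into a finite integer combination of rays. Each end of $\gamma$ on $\partial D$ contributes the ray in its sector, oriented as $\gamma$ is. All other rays start at instanton points of $D$.
\end{lemma}

\begin{proof}
Deform $\gamma$ so that it follows a ray near each finite end. An infinite end projects under $\psi$ to a horizontal half line. Far out, where the covering is unbranched, turn it to the direction $\theta$. The rest of $\gamma$ is compact in $D$. We may assume that it projects to a polygon which avoids the critical values and has no side parallel to $e^{i\theta}$.

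Subdivide this part at its corners, and at the finitely many $x$ for which $\psi(x)+e^{i\theta}\R_+$ contains a critical value. The open half strip in the direction $\theta$ over each resulting segment contains no critical value. It therefore lifts to $D$, and the lift extends continuously to its sides. A move replaces the arc by the difference of the two lifted sides.

At a subdivision point we obtain two lifts of one half line, with opposite signs. They cancel until they reach a critical point. If they reach one, a difference of two rays remains. At either end of the compact part, the lifted side completes a ray or cancels the infinite end of $\gamma$.

Every unbounded region used projects into a half strip or a closed sector with directions in $(-\pi/2,\pi/2)$. So $e^{-N\psi}$ decays exponentially on it.
\end{proof}

We orient rays outwards and write $\sum_Ln_LL$ for the combination obtained from all the $\Gamma_D$. The integers $n_L$ do not depend on $N$.

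\section{Summation of the Instanton Sectors}\label{sec3}

Fix a regular direction $\theta_0$. Choose $\epsilon>0$ such that $|\theta_0|+3\epsilon<\pi/2$ and all directions within $2\epsilon$ of $\theta_0$ are regular. The rays vary continuously over these directions, and we keep their multiplicities fixed. We also choose $\epsilon$ so that no ray passes through $z$ when $\theta=\theta_0\pm2\epsilon$. For these two directions, distinct rays can meet only at their starting points. The two sectors
\[
\Sigma_\theta=\{|N|>N_0,\ |\arg N+\theta|<\tfrac\pi2-\epsilon\},\qquad \theta=\theta_0\pm2\epsilon,
\]
both contain $(N_0,\infty)$. Their union is
\[
\Sigma=\{|N|>N_0,\ |\arg N+\theta_0|<\tfrac\pi2+\epsilon\}.
\]
For $N\in\Sigma_\theta$, on a ray $L$ of direction $\theta$,
\begin{equation}\label{decay}
\Re\big(N(\psi-\psi_L)\big)\ge|N|\,|\psi-\psi_L|\sin\epsilon .
\end{equation}

\subsection{Gevrey Expansions}\label{secG}

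A function $F$ on one of these sectors, with values in a Banach space, is \emph{Gevrey} if there are coefficients $F_j$ and constants $B,C$ with
\begin{equation}\label{gev}
\Big\|F(N)-\sum_{j<m}F_jN^{-j/q}\Big\|\le B\,C^m(m!)^{1/q}|N|^{-m/q}\qquad\text{for all }m\ge0 .
\end{equation}
We call $F$ \emph{small} if it is Gevrey and $F_0=0$. We need four classical properties.

\begin{itemize}
\item[(a)] A function which is $O(e^{-c|N|})$ is Gevrey, and its series is zero.

\item[(b)] Bounded multilinear maps preserve the Gevrey property. If $F$ is small and takes values in a Banach algebra, then $(1-F)^{-1}$ is Gevrey once $N_0$ is large.

Indeed, for fixed $C$ the least $B$ in \eqref{gev} is a complete norm. Writing $\mathcal R_m$ for the remainder, we have $\mathcal R_m(FG)=\sum_{j<m}F_jN^{-j/q}\mathcal R_{m-j}(G)+\mathcal R_m(F)G$. So the norm is submultiplicative up to the finite factor $\sup_m\sum_{j\le m}\binom mj^{-1/q}$. If $F_0=0$, the norm of $F$ tends to zero as $C,N_0\to\infty$, and the Neumann series converges.

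\item[(c)] Let $L$ be a ray from $p\in\I$, or an initial piece of one. Let $F$ be Gevrey on $\Sigma_\theta$, with values in the bounded functions of $x$ that are continuous on $L$ and holomorphic in a fixed disc about $p$. Then $\int_LF\,e^{-N(\psi-A_p)}dx$ is small.

To see this, write $\psi-A_p=t^{q_p}$ near $p$, and first let $F$ be independent of $N$. Taylor's formula for $F\,dx/dt$ has remainder at most $C^{m+1}|t|^m\|F\|$. By \eqref{decay}, integrating $m$ terms over the whole half line leaves an error of at most
\[
C^{m+1}\,\Gamma\big((m+1)/q_p\big)\,|N|^{-(m+1)/q_p}\|F\| .
\]
The rest of $L$ contributes $O(e^{-c|N|})\|F\|$. Thus the integration operator is itself small, and (b) applies.

\item[(d)] (Watson's theorem \cite[Chapters 5 and 6]{Balser}.) If $F$ is holomorphic and Gevrey on $\Sigma$, its series $\Phi$ is Borel summable in the direction $\theta_0$, with sum $F$.

Moreover $\mathcal B\Phi(t)=\frac1{2\pi i}\int e^{Nt}F(N)\,dN/N$, taken along the boundary of $\{|N|\ge2N_0,\ |\arg N+\theta_0|\le(\pi+\epsilon)/2\}$. This is $O(e^{2N_0|t|})$. So the Laplace integral represents $F$ for all real $N>2N_0/\cos\theta_0$, a range which does not depend on $F$.
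\end{itemize}

A function which is Gevrey on both sectors $\Sigma_\theta$ is Gevrey on $\Sigma$, because the two series agree on the overlap.

From now on our functions also depend on $\alpha$, and on parameters $\xi=(\xi_p)_{p\in\I}$ with $|\xi_p|\le2$. They are continuous in $(\xi,\alpha)$ and holomorphic in $\xi$, and all norms include the supremum over $(\xi,\alpha)$. The \emph{physical values} of the parameters are
\begin{equation}\label{phys}
N\in\mathbb Z_{>0},\qquad \xi_p=e^{-NA_p},\qquad \alpha=N\boldsymbol\Omega .
\end{equation}

\begin{lemma}\label{crit}
Let $F(N,\xi,\alpha)$ be bounded, and holomorphic in $N\in\Sigma$ and in $\xi$. Suppose that each Taylor coefficient of $F$ in $\xi$ is Gevrey. Then the values of $F$ at \eqref{phys} have the representation \eqref{TS} with $\theta=\theta_0$.
\end{lemma}

\begin{proof}
By Cauchy's estimate the coefficient of $\xi^\bl$ is at most $2^{-|\bl|}\sup|F|$. By (d) it is the Borel sum of its series for $N>2N_0/\cos\theta_0$. Finally, $|\xi_p|\le1$ at \eqref{phys}.
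\end{proof}

\subsection{The Riemann--Hilbert Problem for Complex $N$}

For a ray $L$ from $p\in\I$ put $\xi_L=\xi_p$. For a ray from a turning point $p$ put $\xi_L=1$ in a positive domain, and $\xi_L=e^{\mp2\pi i\alpha_p}$ if $L$ comes from an upper or lower lip. For $N\in\Sigma_\theta$ we seek $X$, holomorphic off the rays of direction $\theta$, such that
\begin{equation}\label{RH}
\begin{gathered}
X_+=X_-\big(I+n_L\xi_L\,e^{-N(\psi-\psi_L)}\Nil\big)\ \text{ on }L,\qquad X(\infty)=I,\\
XM\ \text{ is at most logarithmic at the marked points.}
\end{gathered}
\end{equation}
By Liouville's theorem a solution has determinant $1$ and is unique. This has two consequences.

First, let $N$ lie in both sectors. Then \eqref{decay} holds for all directions between $\theta_0-2\epsilon$ and $\theta_0+2\epsilon$. Each ray can be turned from one direction to the other by a move, with $\iota=\pm n_L\xi_Le^{N\psi_L}$ on the region it sweeps. So \emph{the solutions for the two directions differ by moves}.

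Second, at the physical values $\xi_L=e^{-N\psi_L}$. By Lemma \ref{rays}, \emph{the solution then differs from $SM^{-1}$ by moves}.

Take small disjoint discs $B_p$ about the turning and instanton points, each meeting only the rays from its centre. Let $\Xi$ consist of their boundaries, oriented clockwise, and the parts of the rays outside them.

\begin{proposition}\label{prop}
Let $\theta=\theta_0\pm2\epsilon$ and let $N_0$ be large. Then \eqref{RH} has a solution for all $N\in\Sigma_\theta$, $|\xi_p|\le2$ and $\alpha$. It equals $RP_p$ in $B_p$ and $R$ outside the discs, where
\begin{equation}\label{R}
R(x)=I+\frac1{2\pi i}\int_\Xi\frac{\eta(s)\,ds}{s-x}.
\end{equation}
The density $\eta$ is holomorphic in $(N,\xi)$, and is small in $L^1(\Xi,(1+|s|)^j|ds|)$ for every $j$. For $p\in\I$, the matrix $P_p-I$ is a scalar multiple of $\Nil$.
\end{proposition}

\begin{proof}
We construct $P_p$ with the jumps and the local bound of \eqref{RH} in $B_p$, such that $P_p-I$ is small in $L^\infty(\partial B_p)$.

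\emph{Instanton points.} Put $P_p=I+h\Nil$, where
\begin{equation}\label{hloc}
h(x)=\frac{\xi_p}{2\pi i}\sum_{L\text{ from }p}n_L\int_{L\cap2B_p}\frac{e^{-N(\psi(s)-A_p)}}{s-x}\,ds .
\end{equation}
The jumps are correct because $\Nil^2=0$, and $h$ is at most logarithmic at $p$. For $x\in\partial B_p$, the part of the integral in $\frac12B_p$ is small by (c). On the remaining arcs the numerator is $O(e^{-c|N|})$ in $C^1$, and $x$ stays away from their ends. They contribute $O(e^{-c|N|})$.

\emph{Turning points.} Appendix \ref{app} provides a model solution $\Psi_\chi=\mathcal Z_\chi W$. Its exponential jumps lie on half lines where the decaying exponent has argument $\chi$. With $f$ and $\nu$ as in \eqref{normal} and \eqref{phimodel}, put
\begin{equation}\label{Ploc}
P_p=\mathcal E\,\mathcal Z_\chi(\zeta)\,\mathcal E^{-1},\qquad \zeta=N^{1/\nu}f(x),\qquad \chi=\arg N+\theta .
\end{equation}
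Here $\mathcal E=M_pW(f)^{-1}N^{\sigma_3/(4\nu)}$ at an endpoint, and $\mathcal E=M_pW(f)^{-1}$ at an interior zero. At a left endpoint $f$ reverses orientations, and we first conjugate $\Psi_\chi$ and $W$ by $\sigma_3$, which inverts their jumps.

The matrix $\mathcal E$ has no jump and is $O(|x-p|^{-1/2})$, so it is holomorphic in $B_p$. Its determinant is $1$. The map $x\mapsto\zeta$ takes the rays from $p$ to the half lines of the model. On these rays $\mathcal EW(\zeta)=M_p$ and $\varphi(\zeta)=N\varphi(f)$. With the orientations inherited from $J$ and the lips, the jumps of $P_p$ are therefore
\[
I+e^{-N\varphi(f)}M_p\,e_{12}M_p^{-1}\qquad\text{and}\qquad I+e^{N\varphi(f)}M_p\,e_{21}M_p^{-1}.
\]
We have $M_p\,e_{21}M_p^{-1}=e^{\mp2\pi i\alpha_p}Me_{21}M^{-1}$. By \eqref{normal} and Lemma \ref{rays}, these are the jumps in \eqref{RH}.

Throughout the disc, $\mathcal E^{-1}M_p$ is a branch $W(\zeta)\sigma^j$ of $W$. Hence $P_pM_p=\mathcal E\Psi_\chi\sigma^j$ is at most logarithmic. As $N$ varies, $\zeta$ and the half lines turn together. So for fixed $x$ we evaluate one analytic branch of the model, and $P_p$ is holomorphic in $N$.

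By \eqref{modelgev}, $\mathcal Z_\chi(\zeta)-I$ is Gevrey on $\partial B_p$ and is $O(|N|^{-1/\nu})$. At an endpoint, conjugation by $N^{\sigma_3/(4\nu)}$ multiplies its entries by $1$ or $N^{\pm1/(2\nu)}$. So in both cases $P_p-I$ is small.

\emph{The global problem.} The matrix $R$ must have the jump $I+\Delta$ on $\Xi$, where $\Delta=P_p-I$ on the circles. On the rays $\Delta=O(e^{-c|N|(1+|x|)})$ by \eqref{decay}. Thus $e^{|x|}\Delta$ is small in $L^\infty(\Xi)$.

The contour $\Xi$ does not depend on $N$. It is a finite union of analytic arcs with limiting tangents at infinity, so the boundary Cauchy operator $\mathcal C_-$ is bounded on $L^2(\Xi)$. The operator $\mathcal C_\Delta:G\mapsto\mathcal C_-(G\Delta)$ is therefore small. By (b),
\begin{equation}\label{eta}
\eta=\big(I+(1-\mathcal C_\Delta)^{-1}\mathcal C_-\Delta\big)\Delta
\end{equation}
has the stated properties, and \eqref{R} has the required jump.

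It remains to see that this $L^2$ solution is classical. By Morera's theorem, near any unmarked point $X$ becomes holomorphic after multiplication by a factor of the form \eqref{move}. Far out, this factor is $I+o(1)$ on unit discs. Also, integrating against area measure,
\begin{equation}\label{area}
\int_{|x'-x|<1}|R(x')-I|\,d^2x'\le C\int_\Xi\frac{|\eta(s)|\,|ds|}{1+|s-x|}.
\end{equation}
The mean value property now gives $X\to I$ uniformly at infinity.
\end{proof}

\section{Large Deviations from Exact Trans-series}\label{sec4}

\subsection{Large Deviations in the Right Tail}

We prove Theorem \ref{thm1}, so let $J=\R$ and $z>a$. The probability $\PP_N(z)$ is the Fredholm determinant on $(z,\infty)$ of the Christoffel--Darboux kernel
\[
e^{-N(V(x)+V(x'))/2}\,\frac{\det\big(Y(x')e_1,\,Y(x)e_1\big)}{2\pi i(x-x')} .
\]
For $x,x'>a$ this equals $e^{-N(\psi(x)+\psi(x'))/2}K(x,x')$, where
\begin{equation}\label{K}
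K(x,x')=\frac{\det\big(v(x'),v(x)\big)}{2\pi i(x-x')},\qquad v=XMe_1 .
\end{equation}
We use \eqref{K} as the definition of $K$ for all $(N,\xi,\alpha)$. The vector $v$ is holomorphic in the positive domains meeting $(a,\infty)$, and near the zeros of $u$ in $(a,\infty)$. It is unchanged by moves.

Split $(z,\infty)$ at the zeros of $u$ and apply Lemma \ref{rays} to each piece. We obtain a combination $\sum n'_LL$ of rays, all starting at instanton points. Let $\varpi$ be the complex measure equal to $n'_L\xi_Le^{-N(\psi-\psi_L)}dx$ on $L$, and define
\begin{equation}\label{Fred}
\mathcal P(N,\xi,\alpha)=\sum_{\ell\ge0}\frac{(-1)^\ell}{\ell!}\int\det\big[K(x_i,x_j)\big]_{i,j=1}^\ell\prod_{i=1}^\ell d\varpi(x_i).
\end{equation}

The rays carrying $\varpi$ stay away from $E$. Far out on them, $u\geq c|x|^{\deg V}$ while $|\nabla u|\leq C|x|^{\deg V-1}$. Hence $v$ is holomorphic on a neighbourhood of these rays of fixed width. We take the discs about the turning points small enough to avoid this neighbourhood. In it $v=RMe_1$, since $\Nil Me_1=0$.

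By \eqref{area} and the mean value property, $v-Me_1$ is small in the supremum norm on a narrower neighbourhood. By Cauchy's estimate so is $K-K_0$, where $K_0$ is \eqref{K} with $v=Me_1$.

The total variation of $\varpi$ is $O(|N|^{-1/q})$. Hadamard's inequality gives, for $N_0$ large,
\[
|\mathcal P-1|\le\sum_{\ell\ge1}\frac{\ell^{\ell/2}}{\ell!}\big(C|N|^{-1/q}\big)^\ell\le\frac12 .
\]
By Cauchy's theorem, applied to each ray in each variable, the two directions $\theta$ give the same value of $\mathcal P$. So $\mathcal P$ is holomorphic on $\Sigma$. At the physical values the same theorem returns the contours to $(z,\infty)$, and $\mathcal P=\PP_N(z)$.

The measure $\varpi$ is linear in $\xi$. Hence $\mathcal P=1$ at $\xi=0$, and only the terms with $\ell\le|\bl|$ contribute to the coefficient of $\xi^\bl$. This coefficient is Gevrey by (c) and the first part of (b), neither of which requires a larger $N_0$. The coefficients of $\log\mathcal P$ are polynomials in those of $\mathcal P$. Lemma \ref{crit} applies to both functions and gives their exact trans-series.

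Now let $E=[b,a]$ and $y(z)\ne0$. Put $w(x)=\sqrt{(x-a)/(x-b)}$, and let $U$ be the constant matrix in \eqref{W}. Then $M=U^{-1}w^{-\sigma_3/2}U$, and near $z$
\[
K_0(x_1,x_2)=\frac{\sqrt{w'(x_1)w'(x_2)}}{2\pi\big(w(x_1)+w(x_2)\big)} .
\]
Cauchy's determinant formula gives
\[
\det[K_0(x_i,x_j)]=\prod_i\frac{w'(x_i)}{4\pi w(x_i)}\prod_{i<j}\left(\frac{w(x_i)-w(x_j)}{w(x_i)+w(x_j)}\right)^2 .
\]
Taking divided differences of rows and columns shows that $\det[K(x_i,x_j)]/\prod_{i<j}(x_i-x_j)^2$ is holomorphic and bounded near $(z,\dots,z)$. Its value there is
\[
(2\pi)^{-\ell}\kappa^{\ell^2}+O(|N|^{-1/q}),\qquad \kappa=\frac{w'(z)}{2w(z)}=\frac{a-b}{4(z-a)(z-b)} .
\]

Since $y(z)\neq0$, the kernel $K$ does not depend on $\xi_z$, and the single ray from $z$ has $n'_L=1$. So the coefficient of $\xi_z^\ell$ is the $\ell$-th term of \eqref{Fred}, integrated over this ray, with $K$ taken at $\xi=0$. Substitute $s_i=N(\psi(x_i)-A(z))$ and use the Laguerre integral
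\[
\frac1{\ell!}\int_{\R_+^\ell}\prod_{i<j}(s_i-s_j)^2\,e^{-\sum s_i}\,ds=\prod_{j=0}^{\ell-1}(j!)^2 .
\]
This gives \eqref{lead} and completes the proof of Theorem \ref{thm1}.

\subsection{The Left Tail and the Edge}

We prove Theorem \ref{thm2}, so let $J=(-\infty,z]$. Write $T\sim I+\sum_{j\ge1}T_jx^{-j}$ at infinity. The standard formula for the recurrence coefficient is
\begin{equation}\label{rN}
r_N(z)=(T_1)_{12}(T_1)_{21}.
\end{equation}
Translating all eigenvalues in \eqref{PN} gives $\partial_z\log\PP_N(z)=-N\langle\sum_iV'(\lambda_i)\rangle$, where the average is taken with the wall present. Moreover
\[
\Big\langle\sum_i\frac1{x-\lambda_i}\Big\rangle=(Y^{-1}Y')_{11}=Ng'+(T^{-1}T')_{11}.
\]
Indeed, the first two expressions vanish at infinity, are at most logarithmic at $z$, and jump across $J$ by $-2\pi i$ times the one-point function. Hence
\begin{equation}\label{dlog}
N^{-2}\partial_z\log\PP_N(z)=-\int V'd\mu-\frac1N\,[x^{-1}]\Big(V'(x)\,(T^{-1}T')_{11}\Big),
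\end{equation}
where $[x^{-1}]$ extracts a coefficient of the expansion at infinity.

Near infinity $T=XM$. So \eqref{rN} and \eqref{dlog} are polynomials in $1/N$ and in finitely many expansion coefficients of $M$ and $X$. Those of $M$ are continuous functions of $\alpha$. Those of $X$ are unchanged by moves, and by \eqref{R} they are
\[
X_j=-\frac1{2\pi i}\int_\Xi s^{j-1}\eta(s)\,ds .
\]
By Proposition \ref{prop} they are holomorphic and Gevrey on $\Sigma$. Lemma \ref{crit} completes the proof.

\subsection{The Case of the Multi-critical Potentials}

We prove Corollary \ref{cor}. For $V_k$ and $J=\R$ the spectral curve is
\[
y(x)=c_k\,x^{1/2}(x-1)^{2k+1/2},\qquad c_k>0 .
\]
It has no zero outside $[0,1]$, and $\rho$ has no interior zero. Thus $d=0$, the direction $\theta=0$ is regular, and $\I=\{z\}$ for $z>1$. A wall at $z=1$ leaves $\mu$ unchanged, and then $\I$ is empty.

At $x=0$ the local model is the Airy solution, for which $W^{-1}\Psi$ is a series in $\zeta^{-3/2}$ \cite{DKMVZ}. This endpoint therefore contributes only integer powers of $1/N$, as does the point $z>1$. At $x=1$ we have $q_p=4k+3$. So all series are in powers of $N^{-1/(4k+3)}$, and the corollary follows from Theorems \ref{thm1} and \ref{thm2}.

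This confirms, in every sector, the prediction of \cite{AZ} that no $z$-independent instanton contributes to the right tail for $V_k$.

\subsection{The Case of the Quartic Potential}

The remaining sectors cannot be dropped in general, even for convex potentials. Let $V=\frac43x^4$, $J=\R$ and $z>1$. Then $y=\frac{16}3(x^2+\frac12)\sqrt{x^2-1}$. The function $u$ decreases along the imaginary axis from $0$ to the zeros $p_\pm=\pm i/\sqrt2$. So these zeros lie in negative domains, and
\[
A_{p_\pm}=\pm i\pi+\frac{16}3\int_0^{1/\sqrt2}\big(\tfrac12-s^2\big)\sqrt{1+s^2}\,ds=\pm i\pi+\log(2+\sqrt3).
\]
The direction $\theta=0$ is regular. In the proof of Lemma \ref{rays}, the half line from the midpoint of each lip lifts to the imaginary axis and reaches $p_\pm$. Each lip therefore contributes the steepest descent path through $p_\pm$ once, from left to right.

The number $\psi''(p_\pm)$ is positive and the same for both points. Put $\delta_N=(2\pi/(N\psi''(p_\pm)))^{1/2}$. For $p=p_\pm$ and $x$ near $z$, equations \eqref{hloc} and \eqref{eta} give, at $\xi=0$,
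\[
\partial_{\xi_p}R(x)=\frac{\delta_N\,\Nil(p)}{2\pi i(p-x)}+O(N^{-1}).
\]
Since $2\pi iK(x,x)=\big((XM)^{-1}(XM)'\big)_{21}$, it follows that
\[
\partial_{\xi_p}K(z,z)=-\frac{\delta_N}{16\pi^2}\,\frac{(w(z)+w(p))^2}{(z-p)^2\,w(z)w(p)}+O(N^{-1}).
\]
As $z\to\infty$ we have $w(z)\to1$, while $|w(p)|=1$ and $\Re w(p)>0$. So for large $z$ the two leading terms have a negative sum.

Here $\varpi$ is carried by the ray from $z$ alone, so $\mathcal P-1$ is divisible by $\xi_z$. Taylor's formula in $\xi$ now gives
\[
\PP_N(z)-\sum_{\ell\ge0}e^{-\ell NA(z)}\mathcal S_0\Phi_\ell(N)=\big(c(z)+o(1)\big)\,N^{-3/2}\,(\sqrt3-2)^N\,e^{-NA(z)},
\]
with $c(z)>0$ for all large $z$. For large $z$ this alternating term exceeds in size the term in which two eigenvalues tunnel to $z$. In the language of \cite{MSS}, it describes an anti-eigenvalue accompanying the tunnelling eigenvalue.

\section{Conclusion}\label{sec5}

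The one-instanton formula of \cite{AZ} is one term of an identity. For every confining polynomial potential and fixed $z$ to the right of the spectrum, the Borel-summed instanton sectors add up to $\PP_N(z)$ once $N$ is large. For $\partial_z\log\PP_N(z)$ the same is true at every fixed real $z$.

A formal solution of the string equations leaves the weights of the instantons undetermined. Here they are fixed by the integers $n_L$ and $n'_L$ of Lemma \ref{rays}. Each coefficient is then obtained in finitely many steps from \eqref{eta} and Laplace's method. A critical turning point enters through the coefficients $\mathcal Z_j$ of Appendix \ref{app}, which depend only on its type. We have not summed $\log\PP_N(z)$ itself in the left tail, which requires control of a constant of integration.

\appendix

\section{Properties of the Local Models}\label{app}

Let $\varphi$ and $\nu$ be as in \eqref{phimodel}. For an endpoint put $E_0=\R_-$ and
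\begin{equation}\label{W}
W(\zeta)=\zeta^{-\sigma_3/4}U,\qquad U=\frac1{\sqrt2}\begin{pmatrix}1&i\\ i&1\end{pmatrix}.
\end{equation}
For an interior zero put $E_0=\R$, with $W=I$ above $\R$ and $W=\sigma^{-1}$ below. In both cases $W_+=W_-\sigma$ on $E_0$. Put $J_0=\R_-$ if the turning point is the wall, and $J_0=\R$ otherwise. As lips we take half lines from $0$ at a small angle on each side of $E_0$, so that $\Re\varphi<0$ between them and $E_0$.

The model problem asks for a matrix $\Psi$, at most logarithmic at $0$, with $\Psi=(I+O(1/\zeta))W$ at infinity. With contours oriented from left to right, its jumps are
\[
\sigma\ \text{ on }E_0,\qquad I+e^{\varphi}e_{21}\ \text{ on the lips},\qquad I+e^{-\varphi}e_{12}\ \text{ on }J_0\setminus E_0 .
\]
Solvability is known in many cases \cite{DKMVZ,CIK,Claeys,CCG}. We need walls of every order as well, so we give one argument for all cases. It follows the vanishing lemma method of \cite{DKMVZ}.

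\begin{lemma}
The model problem has a unique solution.
\end{lemma}

\begin{proof}
Uniqueness follows from Liouville's theorem.

Let $c(\zeta)=\frac1{2\pi i}\log\zeta$ if $J_0=\R_-$. Otherwise let $c$ be the indicator of the upper half plane. Let $\Lambda=I\mp e^\varphi e_{21}$ in the upper and lower lenses, and $\Lambda=I$ elsewhere. Then
\[
\Psi_0=(I+c\,e_{12})\,e^{\varphi\sigma_3/2}\Lambda
\]
has the required jumps and the required behaviour at $0$.

After conjugation by $W$, the jumps off $E_0$ are exponentially close to $I$ at infinity. Restrict them to $|\zeta|>r$ with $r$ large. The resulting small norm problem gives a matrix $\Psi_\infty=(I+O(1/\zeta))W$ with the required jumps for $|\zeta|>r$.

The matrix $\Psi_0\Psi_\infty^{-1}$ is holomorphic in $|\zeta|>r$ and has determinant $1$. By Birkhoff's factorisation theorem there are an integer $n\ge0$, an entire invertible $H_0$, and a matrix $H_\infty$ holomorphic and invertible near $\infty$, such that
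\[
H_0\Psi_0=\zeta^{-n\sigma_3}H_\infty\Psi_\infty .
\]
If $n=0$, then $\Psi=H_\infty(\infty)^{-1}H_0\Psi_0$ is a solution.

Suppose that $n\ge1$, and let $(h_1,h_2)$ be the first row of $H_0$. The first row of $H_0\Psi_0\Lambda^{-1}$ is
\[
(f_1,f_2)=\big(h_1e^{\varphi/2},\ (c\,h_1+h_2)e^{-\varphi/2}\big)=O(|\zeta|^{-3/4}).
\]
Since $\overline{\varphi(\bar\zeta)}=\varphi(\zeta)$, the function $\overline{f_1(\bar\zeta)}f_2(\zeta)$ is holomorphic off $J_0$ and jumps by $|h_1|^2$ across $J_0$. It is $O(|\zeta|^{-3/2})$ at infinity. Cauchy's theorem gives $\int_{J_0}|h_1|^2=0$, so $h_1=0$.

The function $\Re\varphi$ is continuous, harmonic off $E_0$, zero on $E_0$ and negative on both sides of $E_0$. It is therefore superharmonic in $\C$. Hence $\log|f_2|=\log|h_2|-\frac12\Re\varphi$ is subharmonic, and it tends to $-\infty$ at infinity. The maximum principle gives $h_2=0$. This contradicts the invertibility of $H_0$.
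\end{proof}

Let $|\chi|\le\pi/2-\epsilon$. Turn each lip within its sector of $\{\Re\varphi<0\}$ until $\arg(-\varphi)=\chi$ on it. Turn $J_0\setminus E_0$, if it is present, until $\arg\varphi=\chi$. For $\nu=1/2$ the two lips come to coincide, and their jumps multiply. Let $\Psi_\chi$ be the continuation of $\Psi$ to these contours, and put $\mathcal Z_\chi=\Psi_\chi W^{-1}$. This matrix has no jump on $E_0$.

\begin{lemma}
There are matrices $\mathcal Z_j$, with $\mathcal Z_0=I$, and a constant $C$, all independent of $\chi$, such that for $|\zeta|\ge2$ and $m\ge0$
\begin{equation}\label{modelgev}
\Big|\mathcal Z_\chi(\zeta)-\sum_{j<m}\mathcal Z_j\zeta^{-j}\Big|\le C^{m+1}\,\Gamma(1+m/\nu)\,|\zeta|^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
This is the Cauchy--Heine argument \cite{Balser}. Cauchy's formula in $|\zeta|>1$ gives
\[
\mathcal Z_\chi(\zeta)=I+\frac1{2\pi i}\int\frac{G(s)\,ds}{s-\zeta},\qquad G(s)=O(e^{-c|s|^\nu}),
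\]
where the integral runs over the unit circle and the outer parts of the half lines. Expand $1/(s-\zeta)$ in powers of $s/\zeta$. The moments of $|G|$ give \eqref{modelgev} for $\zeta$ at a fixed angular distance from the half lines.

Changing $\chi$ changes $\mathcal Z_\chi(\zeta)$ by $O(e^{-c|\zeta|^\nu})$, uniformly. So the coefficients do not depend on $\chi$. For $\zeta$ near a half line, we apply the estimate with another value of $\chi$ and absorb the exponentially small difference.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} M.~R.~Atkin and S.~Zohren, \emph{Instantons and extreme value statistics of random matrices}, arXiv:1307.3118.

\bibitem{NM} C.~Nadal and S.~N.~Majumdar, \emph{A simple derivation of the Tracy--Widom distribution of the maximal eigenvalue of a Gaussian unitary random matrix}, J. Stat. Mech. (2011) P04001.

\bibitem{EKS} P.~Eichelsbacher, T.~Kriecherbauer and K.~Sch\"uler, \emph{Precise deviations results for the maxima of some determinantal point processes: the upper tail}, arXiv:1603.04328.

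\bibitem{BG} G.~Borot and A.~Guionnet, \emph{Asymptotic expansion of beta matrix models in the multi-cut regime}, arXiv:1303.1045.

\bibitem{DKMVZ} P.~Deift, T.~Kriecherbauer, K.~T.-R.~McLaughlin, S.~Venakides and X.~Zhou, \emph{Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory}, Comm. Pure Appl. Math. 52 (1999) 1335--1425.

\bibitem{CIK} T.~Claeys, A.~Its and I.~Krasovsky, \emph{Higher-order analogues of the Tracy--Widom distribution and the Painlev\'e II hierarchy}, Comm. Pure Appl. Math. 63 (2010) 362--412.

\bibitem{DLXYZ} D.~Dai, W.-G.~Long, S.-X.~Xu, L.-M.~Yao and L.~Zhang, \emph{The multiplicative constant in asymptotics of higher-order analogues of the Tracy--Widom distribution}, arXiv:2501.12679.

\bibitem{DDL} D.~Dai, J.-H.~Du and C.~Lu, \emph{Asymptotics of Hankel determinants for potentials with singular edge points}, arXiv:2609.26412.

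\bibitem{BN} G.~Borot and C.~Nadal, \emph{Right tail expansion of Tracy--Widom beta laws}, arXiv:1111.2761.

\bibitem{TWall} \emph{Tail asymptotics of the Tracy--Widom $\beta$ distribution to all orders}, arXiv:2612.41254.

\bibitem{Marino} M.~Mari\~no, \emph{Nonperturbative effects and nonperturbative definitions in matrix models and topological strings}, arXiv:0805.3033; building on F.~David, \emph{Phases of the large-$N$ matrix model and non-perturbative effects in 2D gravity}, Nucl. Phys. B 348 (1991) 507--524.

\bibitem{MSS} M.~Mari\~no, R.~Schiappa and M.~Schwick, \emph{New instantons for matrix models}, arXiv:2210.13479.

\bibitem{KRSST} J.~Kager, J.~Rodrigues, R.~Schiappa, M.~Schwick and N.~Tamarin, \emph{Exact solutions to matrix models and string theories: the local construction}, arXiv:2602.15101; \emph{The global construction}, arXiv:2611.23366.

\bibitem{CSV} R.~Couso-Santamar\'ia, R.~Schiappa and R.~Vaz, \emph{Finite $N$ from resurgent large $N$}, arXiv:1501.01007.

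\bibitem{NS} S.~M.~Nishigaki and F.~Sugino, \emph{Tracy--Widom distribution as instanton sum of 2D IIA superstrings}, arXiv:1405.1633.

\bibitem{EMM} D.~S.~Eniceicu, R.~Mahajan and C.~Murdia, \emph{Complex eigenvalue instantons and the Fredholm determinant expansion in the Gross--Witten--Wadia model}, arXiv:2308.06320.

\bibitem{Pain} \emph{Borel summation, exact WKB and the direct monodromy problem for the six Painlev\'e equations}, arXiv:2612.07304.

\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin, \emph{New results on the equilibrium measure for logarithmic potentials in the presence of an external field}, J. Approx. Theory 95 (1998) 388--475.

\bibitem{FIK} A.~S.~Fokas, A.~R.~Its and A.~V.~Kitaev, \emph{The isomonodromy approach to matrix models in 2D quantum gravity}, Comm. Math. Phys. 147 (1992) 395--430.

\bibitem{KM} A.~Kuijlaars and M.~Y.~Mo, \emph{The global parametrix in the Riemann--Hilbert steepest descent analysis for orthogonal polynomials}, arXiv:0909.5626.

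\bibitem{FR} G.~Felder and R.~Riser, \emph{Holomorphic matrix integrals}, Nucl. Phys. B 691 (2004) 251--258.

\bibitem{Balser} W.~Balser, \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}, Springer, 2000.

\bibitem{Claeys} T.~Claeys, \emph{Pole-free solutions of the first Painlev\'e hierarchy and non-generic critical behavior for the KdV equation}, arXiv:1107.0214.

\bibitem{CCG} M.~Cafasso, T.~Claeys and M.~Girotti, \emph{Fredholm determinant solutions of the Painlev\'e II hierarchy and gap probabilities of determinantal point processes}, arXiv:1902.05595.

\end{thebibliography}

\end{document}
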